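# Approximating and Certifying the Global Optimum in Crowdsourcing with Distinct Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Das Sarma, Parameswaran and Widom showed how to find a maximum likelihood labeling of yes/no tasks when all workers have the same error rates. They asked for efficient algorithms when workers differ. We treat that case, the Dawid–Skene model, with any number of workers and any assignment of tasks. Our approximation ratios refer to the negative log-likelihood.

For yes/no tasks, with workers modeled as no worse than random, we give a polynomial-time 2-approximation. It also outputs a partial labeling shared by every global optimum. Any smaller constant would approximate Vertex Cover within a factor below 2. That is NP-hard under the Unique Games Conjecture and, according to a recent preprint, unconditionally. The same threshold holds for the marginal likelihood that EM optimizes. On data generated by sufficiently informative workers, with enough responses per item and per worker, we obtain a certified exact optimum in expected polynomial time.

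For $R$ ratings, suppose that the correct rating is each worker's likeliest response. The best polynomial-time ratio is then $\Theta(\log R)$ unless P = NP. It falls to at most $4+\varepsilon$, for every $R$, if workers also respect the order of the rating scale.

## 1. Introduction

A requester who collects labels from a crowd knows neither the correct labels nor the reliability of the workers. The usual remedy, due to Dawid and Skene [6], is to estimate both by maximum likelihood, using Expectation-Maximization (EM). EM gives no indication of how far its answer is from the global optimum.

Das Sarma, Parameswaran and Widom [5] asked for the global optimum itself. They place items with identical responses in a bucket, order the buckets by *dominance*, and search the labelings that respect this order. This is efficient for yes/no tasks with interchangeable workers. They note that it becomes impractical with many classes of workers, and leave that case open.

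Worker identities matter, however. Suppose three workers check $n$ product listings for fraud. Two flag every listing, and the third flags half. A majority vote flags everything and has likelihood $2^{-n}$. Following the third worker, and treating the others as uninformative, has likelihood 1. Once identities are kept, every item may need its own bucket.

We show that the intuition behind dominance survives in another form. Say that a labeling *blames* the responses it contradicts. For a worker who is no worse than random, more blame never lowers the cost, and further blame costs less when the worker has already been blamed. The cost is therefore a monotone submodular function of the set of blamed responses. The difficulty of the problem lies in a covering constraint: on each item, either the yes side or the no side must be blamed.

Our contributions are the following.

- **Filtering.** For workers no worse than random, we give a 2-approximation with a certificate (Theorem 3.1) and a matching reduction from Vertex Cover (Theorem 3.2). Both extend to the marginal likelihood, with ratio $2+\varepsilon$ (Theorem 5.1).
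- **Exact optimality.** On generated data we find the exact optimum in expected polynomial time (Theorem 3.3). The true label must explain more than half the entropy of each worker's responses, and both kinds of correct and wrong answer must have non-negligible frequency. Workloads must lie between a constant and some $D$, and items need a large enough multiple of $\log D$ responses. None of these requirements grows with the number of items.
- **Rating.** We identify two conditions on workers that together give a constant ratio for every $R$, and show that neither suffices alone (Theorems 4.1–4.3 and Proposition 4.1).

Table 1 summarizes the ratios. The terms *ordered* and *modal* are defined in Section 2.

| Ratings | Allowed matrices | Achievable ratio | NP-hard ratio |
|---|---|---|---|
| $R=2$ | ordered | $2$ | $2-\varepsilon$ † |
| $R=2$ | all | | every constant † |
| any $R$ | ordered and modal | $4+\varepsilon$ | |
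| any $R$ | modal | $3+2\log_2R$ | $(\log R)/11$, for large $R$ |
| $R$ in the input | ordered | | every constant † |

*Table 1. Entries marked † combine our reductions with the preprints [18, 19].*

### 1.1 Related Literature

**Global optimization.** The closest work is [5]. Allman et al. [1] study exact maximum likelihood in small latent class models. With one shared response matrix, the problem is clustering by entropy impurity, for which Cicalese and Laber [4] give a polylogarithmic approximation. Shah and Zhou [21] prove that no crowdsourcing objective satisfying two natural axioms is convex. We optimize lower bounds on the objective, so their theorem is no obstacle.

**Statistical guarantees.** Message passing [13], projected EM [8] and spectrally initialized EM [22] have error bounds when the data follow the model. They do not bound the likelihood on an arbitrary input.

**Borrowed techniques.** Partial optimality from a half-integral relaxation is due to Nemhauser and Trotter [17] and to Hammer, Hansen and Simeone [10]. Iwata and Nagano [12] obtain ratio 2 for vertex cover with submodular costs. Our doubling of variables and our proof of partial optimality follow Kolmogorov [15]. What is new here is that the Dawid–Skene likelihood has the structure these methods need. Section 3.5 counts connected sets in the manner of Beck [2].

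**Summary.** To our knowledge, no constant worst-case ratio was known for this likelihood with arbitrarily many distinct workers.

## 2. Preliminaries

**Items and responses.** There are $n$ items and $R$ possible ratings. The *response set* $M$ consists of $N\ge2$ triples $(w,i,r)$, meaning that worker $w$ gave item $i$ the rating $r$. Every item receives a response, and no worker rates an item twice. Logarithms are natural unless marked, $\log^+x=\max(0,\log x)$, and $0\log0=0$.

**Worker errors.** Worker $w$ gives response $r$ to an item of true rating $j$ with probability $p_w(r\mid j)$. We call a matrix $p$

- *ordered* if $p(r\mid j)\ge p(r\mid j')$ whenever $j$ lies between $r$ and $j'$, endpoints included;
- *modal* if $p(j\mid j)\ge p(r\mid j)$ for all $r,j$.

Under an ordered matrix, a response supports nearby ratings at least as much as distant ones. A modal matrix satisfies $p(r\mid j)\le1/2$ for $r\ne j$.

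**Mappings and likelihood.** A *mapping* $f$ assigns a rating to each item. Define the cost
$$L(f,p)=-\log\Pr(M\mid f,p)=-\sum_{(w,i,r)\in M}\log p_w(r\mid f(i)).$$
Given a class of allowed matrices, let $L(f)$ be the minimum of $L(f,p)$ with each $p_w$ chosen separately from the class.

**Problem 2.1 (Maximum likelihood with distinct workers).** Given $M$, find a mapping and matrices attaining $\mathrm{OPT}=\min_fL(f)$.

A *$\rho$-approximation* returns a solution of cost at most $\rho\cdot\mathrm{OPT}$. The class restricts only the fitted matrices. Except in Section 3.5 and the appendix, $M$ is arbitrary.

## 3. Filtering Problem

Here the ratings are 0 (no) and 1 (yes). A worker has false positive rate $e_0=p(1\mid0)$ and false negative rate $e_1=p(0\mid1)$.

Throughout this section we allow the ordered matrices, which are those with $e_0+e_1\le1$. This is our meaning of "no worse than random". It says that a yes is never evidence for no. The narrower class $e_0,e_1\le1/2$ used in [5] is treated in Section 5.2.

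### 3.1 Formalization

Consider a worker with $A$ yes responses and $B$ no responses, of which $a$ and $b$ respectively are blamed. We allow these counts to be real. The worker's cost is
$$F(a,b)=\min_{e_0+e_1\le1}-\big[a\log e_0+(B-b)\log(1-e_0)+b\log e_1+(A-a)\log(1-e_1)\big].$$
Let $g(x,y)=(x+y)\log(x+y)-x\log x-y\log y$.

**Lemma 3.1 (Cost of blame).** We have
$$F(a,b)=\begin{cases}g(a,B-b)+g(b,A-a)&\text{if }aB+bA\le AB,\\ g(A,B)&\text{if }aB+bA\ge AB.\end{cases}\tag{1}$$
Moreover, for vectors $0\le u\le v$ and $h\ge0$ with $v+h\le(A,B)$,
$$F(u+h)-F(u)\ \ge\ F(v+h)-F(v)\ \ge\ 0.\tag{2}$$

*Proof.* If $AB=0$, a matrix that always gives the same response has cost 0, and both claims follow. Assume $A,B>0$. Without the constraint, a minimizer is
$$\hat e_0=\frac a{a+B-b},\qquad\hat e_1=\frac b{b+A-a}.$$
If one denominator vanishes, choose that rate so that $\hat e_0+\hat e_1=1$. This pair is feasible exactly when $ab\le(A-a)(B-b)$, that is, when $aB+bA\le AB$. This gives the first case.

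If $aB+bA\ge AB$, convexity puts a constrained minimizer on the line $e_0+e_1=1$. There the objective is $-A\log e_0-B\log(1-e_0)$, whose minimum is $g(A,B)$.

By (1), $F$ is continuous. In the interior of the rectangle,
$$\frac{\partial F}{\partial a}=\log^+\frac{1-\hat e_1}{\hat e_0},\qquad\frac{\partial F}{\partial b}=\log^+\frac{1-\hat e_0}{\hat e_1}.$$
Both $\hat e_0$ and $\hat e_1$ increase with each of $a$ and $b$. So both derivatives are nonnegative, and nonincreasing in both arguments. Integrating along $h$ gives (2), which extends to the boundary by continuity. ∎

**Blame vectors.** Let $x=(y,z)\in[0,1]^{2n}$. Here $y_i$ is the blame on the yes responses to item $i$, and $z_i$ is the blame on its no responses. Define
$$\Phi(y,z)=\sum_wF_w\Big(\sum_{i:(w,i,1)\in M}y_i,\ \sum_{i:(w,i,0)\in M}z_i\Big).$$
A mapping $f$ has blame vector $x^f=(1-f,f)$, and $L(f)=\Phi(x^f)$.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The function $\Phi$ is nonnegative and nondecreasing. Since $x-(x\wedge x')=(x\vee x')-x'$, inequality (2) also shows that it is *submodular*:
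$$\Phi(x\wedge x')+\Phi(x\vee x')\le\Phi(x)+\Phi(x').$$

### 3.2 Algorithm

**Mirroring.** The *mirror* of $x=(y,z)$ is $\bar x=(1-z,1-y)$. Mirroring reverses order and exchanges $\wedge$ with $\vee$. Its fixed points in $\{0,1\}^{2n}$ are exactly the vectors $x^f$. Hence
$$G(x)=\tfrac12\big(\Phi(x)+\Phi(\bar x)\big)$$
is submodular, and satisfies $G(\bar x)=G(x)$ and $G(x^f)=L(f)$.

**Settled and open items.** By submodularity, the minimizers of $G$ on $\{0,1\}^{2n}$ are closed under $\wedge$. Let $x^*=(y^*,z^*)$ be the least one. Its mirror is also a minimizer, so $x^*\le\overline{x^*}$. This says that $y_i^*+z_i^*\le1$ for every $i$.

Item $i$ is *settled to 0* if $y_i^*=1$, *settled to 1* if $z_i^*=1$, and *open* otherwise. Two items are *adjacent* if some worker answered both.

> **Algorithm 1 (Mirror algorithm)**
> 1. Compute $x^*$ and $\mathrm{LB}=G(x^*)$.
> 2. Give every settled item its settled label.
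> 3. In *approximate mode*, label the open items arbitrarily. In *exact mode*, try all labelings of each connected component of open items and keep the best.
> 4. Return the mapping, its error rates from Lemma 3.1, and LB.

**Example 3.1.** Take three items and three workers. Worker $t$ says no to item $t$ and yes to item $t+1$, modulo 3. A worker costs $\log4$ if either response is blamed, and 0 otherwise. A mapping can spare only one worker, so $\mathrm{OPT}=2\log4$. All items are open, and $\mathrm{LB}=\frac32\log4$.

### 3.3 Proof of Correctness

**Theorem 3.1 (Approximation and certification).** For filtering with ordered matrices, and for every response set:

1. Every mapping $f$ that agrees with the settled labels satisfies $\mathrm{LB}\le\mathrm{OPT}\le L(f)\le2\,\mathrm{LB}$.
2. Every optimal mapping agrees with the settled labels, and exact mode returns an optimal mapping.
3. Approximate mode runs in polynomial time.

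*Proof.* **Step 1 (Approximation).** Since $G(x^f)=L(f)$ for all $f$, we have $\mathrm{LB}\le\mathrm{OPT}$. If $f$ agrees with the settled labels, then $x^f\le\overline{x^*}$. Therefore
$$L(f)=\Phi(x^f)\le\Phi(\overline{x^*})\le2G(x^*).$$

**Step 2 (Settled labels).** Suppose $f$ contradicts a settled label, and put $s=x^f$. Then $s\wedge x^*$ is strictly below $x^*$, so it is not a minimizer. Thus
$$G(s\vee x^*)\le G(s)+G(x^*)-G(s\wedge x^*)<G(s).$$
Let $t=(s\vee x^*)\wedge\overline{x^*}$. Because $\overline{x^*}$ is a minimizer,
$$G(t)\le G(s\vee x^*)+G(\overline{x^*})-G(s\vee x^*\vee\overline{x^*})\le G(s\vee x^*).$$
The vector $t$ is the blame vector of the mapping obtained by overwriting $f$ with the settled labels. That mapping is strictly cheaper, so $f$ is not optimal.

Each worker meets at most one component of open items. The components can therefore be optimized separately, as exact mode does.

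**Step 3 (Running time).** A rational-valued submodular function on the subsets of a finite set, or on the down-sets of a finite poset, can be minimized in polynomial time from an evaluation oracle [9, 20]. We must deal with the irrational values of $G$.

By (1), $e^{2G(x)}$ is a ratio of positive integers at most $N^{2N}$. Distinct values of $G$ therefore differ by at least $\gamma=N^{-4N}/4$. Let $|x|$ count the ones in $x$. The submodular function $G(x)+\gamma|x|/(4n)$ has the unique minimizer $x^*$, with margin at least $\gamma/(4n)$.

Evaluate this function to a rational within error $\theta=\gamma/(20n^3)$, and add $2\theta|x|(2n-|x|)$. For incomparable $x,x'$, the added term gives slack at least $4\theta$ in the submodular inequality, which absorbs the four errors. For comparable pairs the inequality is an identity. So the new function is submodular, and its values have polynomial length. Its minimizer is still $x^*$, since $2\theta+2\theta n^2<\gamma/(4n)$. ∎

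### 3.4 Optimality of the Factor Two

**Theorem 3.2 (Hardness).** A polynomial-time $\rho$-approximation for filtering with ordered matrices yields a polynomial-time $(\rho+\varepsilon)$-approximation for Vertex Cover, for every $\varepsilon>0$.

Approximating Vertex Cover within any fixed factor below 2 is NP-hard under the Unique Games Conjecture [14]. The preprint [18] states the same conclusion without the conjecture. Under either, the ratio in Theorem 3.1 is optimal unless P = NP.

*Proof.* Fix an integer $\ell\ge3$. Take a graph with $k\ge\ell$ vertices, none isolated, whose minimum vertex cover has size $\tau$. Smaller graphs can be solved directly. Put $K=k^\ell$.

**Step 1 (Construction).** Each vertex $v$ gets a block of $K$ items and $K$ workers, paired one to one. Each of these workers says no to its own item, and yes to every item in the blocks of the neighbors of $v$. So $B=1$ and $K\le A<Kk$. By (1),
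$$F(a,0)=g(a,1),\qquad F(a,1)=g(A,1).$$
Also, $\log(x+1)\le g(x,1)\le\log(x+1)+1$.

**Step 2 (From a cover to a mapping).** Label the blocks of a minimum cover 1 and all other blocks 0. Workers of vertices outside the cover are not blamed and cost 0. Hence
$$\mathrm{OPT}\le\tau K\big(\log(Kk)+1\big)\le(1+2/\ell)\,\tau K\log K.$$

**Step 3 (From a mapping to a cover).** Given $f$, call a vertex *heavy* if at least $K/k$ items in its block are labeled 0. The heavy vertices with no heavy neighbor form an independent set. Let $C$ be its complement, which is a cover, and take $v\in C$.

- If $v$ is not heavy, at least $(1-1/k)K$ of its workers have their no response blamed. Each costs at least $\log K$.
- Otherwise $v$ has a heavy neighbor, and all $K$ of its workers have $a\ge K/k$. Each costs at least $\log(K/k)=(1-1/\ell)\log K$.

Thus $L(f)\ge(1-1/\ell)|C|K\log K$. If $L(f)\le\rho\cdot\mathrm{OPT}$, then $|C|\le\rho\frac{\ell+2}{\ell-1}\tau$. Now take $\ell$ large. ∎

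### 3.5 Exact Optimality on Generated Data

Exact mode is always correct, but it can be slow. We now show that it is fast for a sufficiently good crowd.

Fix any assignment in which every item has $m$ workers. Fix a ground truth mapping $T$ and ordered matrices $p_w$, and draw the responses independently from the model. Let $d_w$ be the number of items assigned to $w$.

Let $\mu_w(j,r)$ be the joint distribution of the true label and $w$'s response, on a uniformly random item of $w$. Let $H_w$ be the entropy of the response, and $h_w$ its conditional entropy given the true label.

**Theorem 3.3 (Exact optimum).** For every $\eta>0$ there is a constant $C$ with the following property. Suppose that $m\ge C\log D$ and that every worker satisfies
$$C\le d_w\le D,\qquad\min_{j,r}\mu_w(j,r)\ge\eta,\qquad h_w\le\tfrac12H_w-\eta.$$
Then exact mode tries at most $n$ component labelings in expectation. It therefore finds a global optimum in expected polynomial time.

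For a worker with balanced items and $e_0=e_1$, the last two conditions hold for some $\eta$ at any fixed error rate in $(0,0.11)$. The theorem allows fixed $m$ and $D$ as $n\to\infty$. In that regime, an expected constant fraction of the items receive only wrong answers.

*Proof.* A *pattern* is a set $S$ of items, each marked *open* or *flipped*. Its blame vector $x^S$ equals $x^T$ outside $S$. It equals $(0,0)$ on open items and encodes the label $1-T(i)$ on flipped items.

Let $G_w$ be worker $w$'s term in $G$. Put $\Delta_w=G_w(x^S)-G_w(x^T)$, and let $s_w$ count the items of $w$ in $S$. Lemma A.1 gives constants $\lambda,c>0$, depending only on $\eta$, such that
$$\mathbb E\,e^{-\lambda\Delta_w}\le e^{-cs_w}.$$
The $\Delta_w$ are independent, and $\sum_ws_w=m|S|$. By Markov's inequality,
$$\Pr\Big[\sum_w\Delta_w\le0\Big]\le e^{-cm|S|}.\tag{3}$$

Now consider the items that $x^*$ leaves open or settles differently from $T$. Let $S$ be a connected component of this set, with the pattern induced by $x^*$. On the items of any worker who meets $S$, the vectors $x^*$ and $x^S$ coincide. Resetting $x^*$ to $x^T$ on $S$ therefore changes $G$ by $-\sum_w\Delta_w$. Since $x^*$ is a minimizer, the event in (3) occurs for this pattern.

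The adjacency graph has degree below $mD$, so it has at most $n(emD)^k$ connected sets of size $k$. Each has $2^k$ patterns. The open components inside such a set need at most $2^k$ trials in total. The expected number of trials is thus at most
$$n\sum_{k\ge1}\big(4emD\,e^{-cm}\big)^k.$$
For large $C$, the hypotheses make the base at most $1/2$, and the bound is at most $n$. ∎

## 4. Rating Problem

### 4.1 Formalization

The ratings are now $1,\dots,R$, and each worker has a full $R\times R$ matrix. We first show that the matrices must be restricted, and that being ordered is no longer enough.

**Proposition 4.1.** Problem 2.1 contains the following problems, with objectives scaled by $\log4$:

1. Min-UnCut, when $R=2$ and all matrices are allowed;
2. Minimum Feedback Arc Set, when matrices are ordered and $R$ is part of the input.

*Proof.* Use one item per vertex. For each arc $(u,v)$, create a worker who gives $u$ the lowest rating and $v$ the highest. For part 1, orient the edges arbitrarily. The worker then costs 0 if $f(u)\ne f(v)$, and $\log4$ otherwise.

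For part 2, let $R$ be the number of vertices. If $f(u)<f(v)$, use the ordered matrix that answers 1 on ratings up to $f(u)$ and $R$ above. It has cost 0. If $f(u)\ge f(v)$, then
$$p(1\mid f(u))\,p(R\mid f(v))\le p(1\mid f(v))\,p(R\mid f(v))\le1/4.$$
A fair coin between 1 and $R$ attains this bound. ∎

The preprints [19] state that Min-UnCut and Directed Feedback Vertex Set are NP-hard to approximate within any constant. The latter reduces to Feedback Arc Set with no loss in the ratio [7]. We therefore assume from now on that matrices are modal.

### 4.2 Algorithms

**Convex relaxation.** Give each item a probability vector $(x_{i1},\dots,x_{iR})$. We choose these vectors together with the matrices, whose constraints are linear. The objective is a sum of convex terms $\psi$, one for each response. They are built from
$$\omega(x,p)=\max\{x\log2,\ x\log(x/p)\},$$
which is nonnegative and jointly convex. For $p\le1/2$ we have $\omega(1,p)=-\log p$.

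**Precision.** If the responses to every item are unanimous, identity matrices give cost 0. Otherwise every mapping contradicts some response, so $\mathrm{OPT}\ge\log2$. Small additive errors then become small relative errors.

Mixing each matrix with the uniform matrix, with weight $\delta/N$, preserves both classes and adds $O(\delta)$ to the cost. We may thus require all entries to be at least $\delta/(NR)$. The ellipsoid method [9] then solves the programs below to additive error $\delta$ in polynomial time.

**Theorem 4.1 (Ordered scales).** For matrices that are both ordered and modal, there is a $(4+\varepsilon)$-approximation running in time polynomial in $N$, $R$ and $1/\varepsilon$.

*Proof.* Fix a response $(w,i,r)$. For $j>r$, let $X_j=\sum_{j'\ge j}x_{ij'}$. For $j<r$, let $X_j=\sum_{j'\le j}x_{ij'}$. Use the convex term
$$\psi=\max\Big\{-\log p_w(r\mid r),\ \max_{j\ne r}\omega\big(X_j,p_w(r\mid j)\big)\Big\}.$$

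**Step 1 (Lower bound).** Suppose $x$ encodes a mapping $f$. Then $X_j=1$ if $j$ lies between $r$ and $f(i)$, and $X_j=0$ otherwise. In the first case $p_w(r\mid f(i))\le p_w(r\mid j)\le1/2$. Also $p_w(r\mid f(i))\le p_w(r\mid r)$. So $\psi\le-\log p_w(r\mid f(i))$, and the program has value at most OPT.

**Step 2 (Rounding).** Solve the program and keep its matrices. Let $f(i)$ be a median of the distribution $x_i$. If $f(i)=r$, the response costs at most $\psi$. Otherwise $X_{f(i)}\ge1/2$. Writing $p=p_w(r\mid f(i))$, we get
$$\psi\ge\tfrac12\max\Big\{\log2,\ \log\frac1{2p}\Big\}\ge\tfrac14\log\frac1p.$$
Every response thus costs at most $4\psi$. ∎

**Theorem 4.2 (Unordered scales).** For modal matrices, there is a $(3+2\log_2R)$-approximation running in time polynomial in $N$ and $R$.

*Proof.* For a response $(w,i,r)$, abbreviate $x_j=x_{ij}$ and $p_j=p_w(r\mid j)$. Use
$$\psi=x_r\log^+(x_r/p_r)+\sum_{j\ne r}\omega(x_j,p_j).$$
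This is convex, and equals the true cost when $x$ encodes a mapping. Its $j$th summand is nonnegative and at least $x_j\log(x_j/p_j)$. Also $\psi\ge(1-x_r)\log2$.

Solve the program, keep its matrices, and give each item its cheapest rating under them. We bound the cost of an item in two cases.

*Some $x_j\ge1/2$.* For every response we have $1-x_j\le1-x_r\le\psi/\log2$. Using $x\log(1/x)\le1-x$,
$$x_j\log(1/p_j)\le\psi+1-x_j\le(1+1/\log2)\psi.$$
Under rating $j$, each response therefore costs at most $4.9\psi$.

*All $x_j<1/2$.* Then $\psi\ge\frac12\log2$ for every response. Under a rating drawn from $x_i$, the expected cost of a response is
$$\sum_jx_j\log(1/p_j)\le\psi+\log R\le(1+2\log_2R)\psi.$$

Both factors are below $3+2\log_2R$ by at least $0.1$, which absorbs the numerical error. ∎

### 4.3 The Logarithm Is Necessary

**Theorem 4.3 (Hardness without order).** For every sufficiently large fixed $R$, the problem with modal matrices is NP-hard to approximate within $(\log R)/11$. This holds even with three responses per item.

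We use Håstad's theorem on linear equations [11], in the three-part form given by Chan [3, Theorem 1.1]. Fix a prime $q$ and $\varepsilon>0$. An instance is a multiset $E$ of equations $v_1+v_2+v_3=b$ over $\mathbb F_q$, where $v_t\in V_t$ and the variable sets $V_1,V_2,V_3$ are disjoint. It is NP-hard to distinguish instances where some assignment satisfies a $1-\varepsilon$ fraction of $E$ from those where none satisfies more than a $1/q+\varepsilon$ fraction.

*Proof.* **Step 1 (Construction).** Let $q$ be the largest prime with $q^2+q\le R$. Bertrand's postulate gives $R\le5q^2$. Take $\varepsilon=1/(4q)$.

Identify $q$ ratings with $\mathbb F_q$. Identify $q^2$ other ratings with the triples $c\in\mathbb F_q^3$ whose coordinates sum to 0. The workers are the variables.

For each equation and each of its $q^2$ solutions $(r_1,r_2,r_3)$, create an item to which worker $v_t$ responds $r_t$. There are $n=q^2|E|$ items.

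**Step 2 (Nearly satisfiable instances).** Let the assignment $\alpha$ satisfy a $1-\varepsilon$ fraction of $E$. When the true rating is a triple $c$, let worker $v\in V_t$ respond with

- $c$, with probability $1/2$;
- $\alpha(v)+c_t$, with probability $1/4$;
- a uniform element of $\mathbb F_q$, with probability $1/4$.

On every other true rating the worker is always correct. These matrices are modal.

If an item comes from a satisfied equation, the triple $c_t=r_t-\alpha(v_t)$ sums to 0. With this rating the item costs at most $3\log4$. Any other item costs at most $3\log(4q)$ under any triple. Hence
$$\mathrm{OPT}\le n(3\log4+3\varepsilon\log q)\le5n.$$

**Step 3 (Far from satisfiable instances).** Suppose no assignment satisfies more than a $2/q$ fraction of $E$. Take any mapping and any matrices.

Fix a rating $j$, and draw each variable $v$ independently from $p_v(\cdot\mid j)$. Replace values outside $\mathbb F_q$ by 0. The expected number of satisfied equations is at most $2|E|/q$, so
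$$\sum_{\text{items}}\ \prod_{t=1}^3p_{v_t}(r_t\mid j)\le2|E|/q.$$
The likelihood of an item is at most the sum of its products over all $j$. The average likelihood of an item is therefore at most $2R/q^3\le10/q$. By Jensen's inequality, $\mathrm{OPT}\ge n\log(q/10)$.

The two cases differ by a factor of $\frac15\log(q/10)$, which exceeds $(\log R)/11$ for large $R$. ∎

## 5. Extensions

### 5.1 Marginal Likelihood

Classical EM treats the labels as draws from an unknown prior $\pi$ and sums them out [6]. For filtering, its cost is
$$L^{\rm mar}(\pi,p)=-\sum_i\log\sum_{j\in\{0,1\}}\pi_j\prod_{(w,r):(w,i,r)\in M}p_w(r\mid j).$$

**Theorem 5.1.** For filtering with ordered matrices, $L^{\rm mar}$ has a $(2+\varepsilon)$-approximation running in time polynomial in $N$ and $1/\varepsilon$. Theorem 3.2 also holds for $L^{\rm mar}$.

*Proof.* If no worker uses both responses, the optimum is 0 and is easily attained. Otherwise some worker says both yes and no. If that worker's marginal probability of yes is $\beta$, the likelihood is at most $\beta(1-\beta)$. So the optimum is at least $\log4$, and additive errors suffice.

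**Step 1 (Soft labels).** Let $H$ be the binary entropy. We use the variational identity behind EM [16]:
$$-\log(u_0+u_1)=\min_{q\in[0,1]}\big[-(1-q)\log u_0-q\log u_1-H(q)\big].$$
Apply it to every item, and minimize over $\pi$ and $p$ first. This gives $\min L^{\rm mar}=\min_{q\in[0,1]^n}Q(q)$, where
$$Q(q)=\Phi(1-q,q)+\Psi(q),\qquad\Psi(q)=nH\Big(\frac1n\sum_iq_i\Big)-\sum_iH(q_i).$$
Every $q$ yields parameters of cost at most $Q(q)$.

The function $\Psi$ is nonnegative and satisfies $\Psi(1-q)=\Psi(q)$. It is submodular, being a concave function of a sum plus a separable function. Hence
$$\tilde G(y,z)=G(y,z)+\tfrac12\big(\Psi(y)+\Psi(z)\big)$$
is submodular and invariant under mirroring, with $\tilde G(1-q,q)=Q(q)$.

**Step 2 (Discretization).** Restrict all coordinates to multiples of $1/K$. For a worker with $d$ responses, rounding $q$ moves each blame count by at most $d/K$. By (1) and (2), the worker's cost changes by at most $2g(d/K,d)$. The value of $\Psi$ changes by at most $2nH(1/K)$. So the grid minimum of $\tilde G$ is at most $\min Q+O(N\log K/K)$.

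The grid is the lattice of down-sets of $2n$ disjoint chains. Rounding values and restoring submodularity as in Step 3 of Theorem 3.1, we find a point $x$ within $\delta$ of the grid minimum. Replace $x$ by $x\wedge\bar x$. By submodularity the new point is within $2\delta$ of the minimum, and it satisfies $x\le\bar x$.

**Step 3 (Rounding).** Write $x=(y,z)$. Both $(1-z,z)$ and $(y,1-y)$ lie below $\bar x$. Therefore
$$Q(z)+Q(1-y)\le2\Phi(\bar x)+\Psi(y)+\Psi(z)\le4\tilde G(x).$$
Return the parameters for the better of $z$ and $1-y$. Polynomially large $K$ and $1/\delta$ give the claimed ratio.

**Step 4 (Hardness).** Replace each worker in the instance of Theorem 3.2 by $t$ copies. A uniform prior gives marginal cost at most $t\cdot\mathrm{OPT}+n\log2$.

Conversely, given $(\pi,p)$, let $f(i)$ be the label with the larger product of response probabilities. Then $tL(f)\le L^{\rm mar}(\pi,p)$, where $L$ refers to the original instance. A $\rho$-approximation thus gives $L(f)\le\rho\,(\mathrm{OPT}+n/t)$. Those instances have $\mathrm{OPT}\ge1$, so a large constant multiple of $n$ suffices for $t$. ∎

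### 5.2 Other Worker Classes

Theorem 3.1 uses only nonnegativity, property (2), and the fact that $e^F$ is a short rational at integer counts. It therefore holds for two further classes of filtering workers.

- For the class $e_0,e_1\le1/2$ of [5], replace each $\hat e$ by $\min(\hat e,1/2)$ in the derivatives of Lemma 3.1.
- For the one-coin class $e_0=e_1\le1/2$, both derivatives equal $\log^+\frac{A+B-a-b}{a+b}$.

In each case the derivatives are nonnegative and nonincreasing in both arguments. We do not claim that the factor 2 is optimal for these narrower classes.

## 6. Conclusions

The assumption that responses point toward the truth makes the likelihood approximable even when all workers differ. For filtering, it gives ratio 2, which is optimal if Vertex Cover is hard below 2. It also gives labels certified to belong to every global optimum. For ratings with modal workers, the order of the scale separates a constant ratio from a logarithmic one.

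These guarantees concern likelihood and do not by themselves bound labeling error. Two questions remain open. One is the best constant in Theorem 4.1. The other is whether an exact optimum can be certified efficiently for crowds too noisy for Theorem 3.3.

## Appendix A. Filtering: The Bound for One Worker

**Lemma A.1.** For every $\eta>0$ there are $\lambda,c,d_0>0$ with the following property. Suppose a worker with an ordered matrix has $d\ge d_0$ items, $\min\mu_w\ge\eta$, and $h_w\le H_w/2-\eta$. Then $\mathbb E\,e^{-\lambda\Delta_w}\le e^{-cs}$ for every fixed pattern containing $s$ of the worker's items.

*Proof.* The case $s=0$ is trivial. Assume $s\ge1$, put $\sigma=s/d$, and drop the subscript $w$. Note that $\eta\le1/4$.

**Step 1 (Tables).** Let $\nu(j,r)$ be a nonnegative $2\times2$ table, with rows indexed by labels and columns by responses. Let $\Lambda(\nu)$ be the cost (1) when the off-diagonal entries are blamed.

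The function $\Lambda$ is continuous and homogeneous of degree one. It is concave, being an infimum of linear functions. It is continuously differentiable on positive tables, because the two formulas in (1) meet at the tables of rank one, where their gradients agree. Since the true matrix is ordered, $\Lambda(\mu)=h$.

Let $\nu$ be the empirical distribution of (true label, response) on the worker's $d$ items. Let $\kappa$ be the empirical distribution of (true label, response, mark) on the $s$ items in the pattern.

Each of the two halves of $G$ moves the responses in the pattern between rows. A response $r$ on an open item goes to row $r$ in the first half, and to row $1-r$ in the mirrored half. A response on a flipped item changes rows in both halves. So there are fixed linear maps $P^-,P^+$ such that $\Delta=s\,\Gamma(\nu,\kappa,\sigma)$, where
$$\Gamma(\nu,\kappa,\sigma)=\frac{\frac12\Lambda(\nu+\sigma P^-\kappa)+\frac12\Lambda(\nu+\sigma P^+\kappa)-\Lambda(\nu)}{\sigma}.$$

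Let $\Omega$ be the compact set of triples in which $\nu$ and $\kappa$ are distributions, $0\le\sigma\le1$, and
$$\nu(j,r)\ge\max\Big\{\eta/2,\ \sigma\sum_\zeta\kappa(j,r,\zeta)\Big\}\quad\text{for all }j,r,$$
where $\zeta$ ranges over the two marks. Continuous differentiability extends $\Gamma$ continuously to $\sigma=0$, where it is linear in $\kappa$.

Hence $|\Gamma|\le C_1$ on $\Omega$ for some $C_1\ge1$. There is also $\delta\in(0,\eta/2]$ such that $\Gamma$ differs by at most $\eta/4$ between points of $\Omega$ within distance $\delta$ in the maximum norm. Both constants depend only on $\eta$.

**Step 2 (The value at the mean).** Let $\kappa_0=\mathbb E\kappa$. We claim that
$$\Gamma(\mu,\kappa_0,\sigma')\ge\eta\qquad\text{for }0\le\sigma'\le\sigma.\tag{4}$$
The pattern is fixed before the responses are drawn. So we can write $\sigma'\kappa_0(j,r,\zeta)=\phi_j(\zeta)\mu(j,r)$. Give the remaining mass to a third mark, *untouched*, so that $\phi_0$ and $\phi_1$ are distributions on three marks.

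The numerator of $\Gamma$ is a concave function of $(\phi_0,\phi_1)$. Consider its nine vertices, at which each true class has a single mark. When both classes are untouched, the value is 0.

At each other vertex, the mirrored half blames all yes responses, or all no responses, or exactly the correct responses. In each case $aB+bA\ge AB$. For the last case, this holds because the true matrix is ordered. By (1), the mirrored table has cost $H$. The numerator at these eight vertices is therefore at least $H/2-h\ge\eta$.

Let $u_j=\phi_j(\text{untouched})$. Average the vertices with weights $\phi_0\otimes\phi_1$. By concavity, the numerator is at least
$$\eta(1-u_0u_1)\ge\eta\max_j(1-u_j)\ge\eta\sigma',$$
since $\sigma'$ is a weighted average of $1-u_0$ and $1-u_1$. This proves (4) for $\sigma'>0$, and continuity gives it for $\sigma'=0$.

**Step 3 (Concentration).** Call an outcome *exceptional* if $\|\nu-\mu\|_\infty>\delta$, or if both $\sigma>\delta$ and $\|\kappa-\kappa_0\|_\infty>\delta$. By Hoeffding's inequality, this has probability at most $24e^{-2\delta^3d}$. Set
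$$\lambda=\min\{\delta^3,\ \eta/(2C_1^2)\}.$$

If $\sigma>\delta$, then (4) gives $\Delta\ge3\eta s/4$ on every non-exceptional outcome.

If $\sigma\le\delta$, then every non-exceptional outcome satisfies
$$\Delta\ge s\,\Gamma(\mu,\kappa,0)-\eta s/4.$$
By linearity, $s\,\Gamma(\mu,\kappa,0)$ is a sum of $s$ independent variables in $[-C_1,C_1]$. Its mean is at least $\eta s$ by (4). Hoeffding's lemma gives
$$\mathbb E\,e^{-\lambda s\Gamma(\mu,\kappa,0)}\le e^{-\lambda\eta s+\lambda^2C_1^2s/2}\le e^{-3\lambda\eta s/4}.$$

In both cases, the non-exceptional outcomes contribute at most $e^{-\lambda\eta s/2}$ to $\mathbb E\,e^{-\lambda\Delta}$.

We always have $\Delta\ge-d\log2\ge-d$. So the exceptional outcomes contribute at most
$$24e^{-\delta^3d}\le24e^{-\delta^3d/2}\,e^{-\lambda\eta s/2}.$$
Choose $d_0$ so that $1+24e^{-\delta^3d_0/2}\le e^{\lambda\eta/4}$. The two contributions then sum to at most $e^{-\lambda\eta s/4}$, which proves the lemma with $c=\lambda\eta/4$. ∎
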